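# When Optimal Reconstruction Erases the Label: A Zero-One Law for Forward Predictive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward predictive learning trains a representation of one view to reconstruct another. Tsai et al. (2020) justify it by showing that a representation with maximal information about the second view keeps the task-relevant information. In practice, one maximizes a variational bound with a decoder that factorizes over pixels. We determine when the guarantee survives this replacement, for views produced by independent additive noise and for exponential-family decoders. There are only two cases. If the decoder satisfies an algebraic matching condition with the noise, the optimal reconstruction keeps all the information about every label. Otherwise, there is a data distribution on which either view almost determines the label, while the exactly optimal reconstruction is almost independent of it. For squared error, the condition holds only for Gaussian noise. For Laplace, logistic and Student noise, it fails for every decoder with finitely many statistics per pixel. For these three noise laws, counterexamples of accuracy $\epsilon$ exist in dimension polynomial in $1/\epsilon$.

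## 1 Introduction

Self-supervised learning (SSL) builds a representation of an input $X$ from a second signal $S$, without access to the downstream label $T$. Tsai et al. (2020) regard $X$ and $S$ as two views with $I(X;T|S)\le\epsilon_{\rm info}$. Their Theorem 1 shows that a representation $Z$ maximizing $I(Z;S)$ satisfies $I(Z;T)\ge I(X;T)-\epsilon_{\rm info}$. They deploy this principle through *forward predictive learning*, which maximizes $\mathbb E\log Q(S|Z)$ over a tractable family of decoders $Q$. A Gaussian decoder gives squared error, and they leave the choice of family open.

How far does the guarantee extend to the deployed objective? An augmentation that destroys the mean, such as a random sign flip, clearly defeats squared error. We study a much more favorable case, in which both views are the same image plus independent pixel noise. For centered noise, the squared-error optimum is then the best estimate of the entire clean image. It is natural to expect this estimate to retain any label that can be read reliably from the noisy input.

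Our first contribution is to show that this expectation is correct for Gaussian noise and false for every other regular noise law, however close to Gaussian. The failure is total, and it occurs at the exact population optimum.

Our second contribution is to settle the same question for every factorized exponential-family decoder. The worst-case fraction of task-relevant information lost is either zero or one, and we give the condition that separates the two cases. For several standard noise laws, no finite number of statistics per pixel is enough.

## 2 A Multi-view Framework for Factorized Decoders

**Notations.** Logarithms are natural, TV is total variation distance, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. We write $P_e(Z)$ for the Bayes error of predicting $T$ from $Z$. All proofs are in the appendices.

### 2.1 Additive-noise Assumption

A clean image $W\in[0,1]^n$ and a finite-valued label $T$ have an arbitrary joint law. The views are
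$$X_i=W_i+\xi_i,\qquad S_i=W_i+\xi_i'.$$
The $2n$ noise variables are independent copies of a variable $\xi$, and they are independent of $(W,T)$.

**Assumption 1 (Regular noise).** The noise has a positive density $f=e^{\ell}$, where $\ell$ is locally absolutely continuous. Its Fisher information $\mathcal I=\mathbb E\,\ell'(\xi)^2$ is finite, and
$$\omega(\tau):=\sup_{|h|\le\tau}\|\ell'(\xi+h)-\ell'(\xi)\|_2\to0\quad\text{as }\tau\to0 .$$

Gaussian, Laplace, logistic and Student noise satisfy this assumption with $\omega(\tau)=O(\sqrt\tau)$. So does $f(x)\propto e^{-x^{2j}}$ for each integer $j\ge1$.

### 2.2 Learning Optimal Representations for Reconstruction

A *head* is a statistic $\phi:\mathbb R\to\mathbb R^d$ for which $\bar\phi(w):=\mathbb E\,\phi(w+\xi)$ is finite and continuous on $[0,1]$. It defines the decoders
$$Q(s|z)\propto\prod_{i=1}^n\exp\langle R_i(z),\phi(s_i)\rangle,$$
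relative to a fixed product measure, with unrestricted maps $R_i$. The head $\phi(s)=s$ gives squared error, and $(s,s^2)$ adds a learned variance. Bin indicators give a softmax over pixel intensities.

**Definition 1 (Forward predictive representation).** Let $Z^{\rm fp}:=\big(\mathbb E[\phi(S_i)\mid X]\big)_{i\le n}$.

Given $X$, the expected log-likelihood of any decoder output depends on $X$ only through $Z^{\rm fp}$. Hence $Z^{\rm fp}$ is a globally optimal representation. For squared error and noise of finite variance, a representation is optimal exactly when it determines $Z^{\rm fp}$. Thus $Z^{\rm fp}$ is the minimal optimal representation, the counterpart of the minimal sufficient representation of Tsai et al.

**Definition 2 (Matched head).** The head is *matched* to the noise if there are functions $\vartheta,a_0,a_1$ such that
$$\ell(x-w)=\langle\vartheta(x),\bar\phi(w)\rangle+a_0(x)+a_1(w)\qquad(x\in\mathbb R,\ w\in[0,1]).\tag{1}$$

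**Theorem 1 (A matched head keeps all task-relevant information).** *If the head is matched, then $I(Z^{\rm fp};T)=I(X;T)$ for every $n$ and every law of $(W,T)$. If (1) holds up to a uniform error $\eta$, then $I(Z^{\rm fp};T)\ge I(X;T)-2\eta n$.*

Theorem 1 is a form of the classical fact that mean parameters identify the members of an exponential family. Our main result is its converse.

**Theorem 2 (An unmatched head can lose all task-relevant information).** *Suppose Assumption 1 holds and the head is not matched. Let $0<\epsilon<1$, and let $k\ge2$ be a power of two. There are a dimension $n$ and a finitely supported law of $(W,T)$, with $T$ uniform on $k$ classes, such that*
$$P_e(X)\le\epsilon,\qquad H(T|X)=H(T|S)\le\epsilon,\qquad I(Z^{\rm fp};T)\le\epsilon .$$
*If $\omega(\tau)=O(\tau^c)$ for some $c>0$, one can take $n\le(2\log_2k/\epsilon)^{C}$, where $C$ depends only on $f$ and $\phi$.*

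The example satisfies the multi-view assumption in both directions, since $I(X;T|S)$ and $I(S;T|X)$ are at most $\epsilon$. Theorem 1 also explains the role of dimension: a mismatch of size $\eta$ needs $n=\Omega(1/\eta)$ to cause a constant loss.

### 2.3 Connections with Predictive and Composite Objectives

**Corollary 1 (Which heads are matched).** *Under Assumption 1:*

1. *Squared error is matched if and only if the noise is Gaussian.*
2. *For Laplace, logistic or Student noise, no head of finite dimension is matched.*
3. *For $f(x)\propto e^{-x^{2j}}$, the smallest dimension of a matched head is $2j-1$.*
4. *For Gaussian noise, no bounded head is matched. This includes a softmax over finitely many bins.*

One might blame these failures on ignoring the dependence between pixels. The next statement rules out that explanation.

**Proposition 1 (Complete marginals suffice).** *Under Assumption 1, the representation $\big(P(S_i\in\cdot\mid X)\big)_{i\le n}$ keeps all of $I(X;T)$.*

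Tsai et al. also combine squared error $L_{FP}$ with a contrastive objective $L_{CL}$ and an inverse predictive objective $L_{IP}=-\mathbb E|Z_X-Z_S|^2$ (their equations 1–4). Near-optimality for all three does not restore the guarantee.

**Corollary 2 (Composite objectives).** *Let the noise be regular and non-Gaussian, with finite variance. Fix a batch size and $\epsilon>0$, and allow unrestricted reconstruction and projection maps. There are a binary task with $H(T|X)=H(T|S)\le\epsilon$ and a shared encoder with $I(Z_X;T)\le\epsilon$, for which $L_{FP}$ is optimal and both $L_{CL}$ and $L_{IP}$ are within $\epsilon$ of their suprema.*

### 2.4 Theoretical Analysis: Bayes Error Rates

By Pinsker's inequality, the example of Theorem 2 has
$$P_e(X)\le\epsilon,\qquad P_e(Z^{\rm fp})\ge1-\frac1k-\sqrt{\epsilon/2}.$$
Theorem 4 of Tsai et al. bounds the Bayes error of an information-maximizing representation in terms of $P_e(X)$, $\epsilon_{\rm info}$ and $k$. For $Z^{\rm fp}$ with an unmatched head, arbitrarily small values of $P_e(X)$ and $\epsilon_{\rm info}$ guarantee nothing better than random guessing. With a matched head, $P_e(Z^{\rm fp})=P_e(X)$.

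## 3 A Controlled Construction

We now describe the distribution in Theorem 2. We hide a sign partially in a small block of pixels and then amplify the effect. The main difficulty is that amplification makes the blocks dependent. This changes the optimal reconstruction, and even a tiny change in a real-valued output could reveal the label.

**A sign that the head cannot see.** The starting point is a pair of lists of intensities that the head confuses and the likelihood distinguishes.

**Lemma 1.** *If the head is unmatched, there are a set $\mathcal C$ of size $2q\ge4$, intensities $w_c\in[0,1]$ and signs $A(c)=\pm1$ such that*
$$\sum_cA(c)=0,\qquad\sum_cA(c)\bar\phi(w_c)=0,$$
*while $J(x):=\frac1{2q}\sum_cA(c)\ell(x-w_c)$ is not constant.*

For squared error, one can use the lists $(0,2a)$ and $(a,a)$ for a suitable $a$. Then $J$ is a second difference of $\log f$.

Consider the indicators of pairs $\{c,c'\}$ with opposite signs. They span $A^\perp\subset\mathbb R^{\mathcal C}$, because any vector orthogonal to all of them is a multiple of $A$. Choose $p=2q-2$ of them so that $1,b_1,\dots,b_p$ is a basis of $A^\perp$, and write $b=(b_1,\dots,b_p)$.

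**One block.** A block in state $C\in\mathcal C$ has one *loud* pixel of intensity $w_C$. For each $a\le p$, it also has $L$ *faint* pixels of intensity $\tau b_a(C)$, where $\tau=(L\mathcal I)^{-1/2}\le1$. Let $V$ be the noisy loud pixel. Summarize the noisy faint pixels $x_1,\dots,x_L$ of type $a$ by
$$Y_a=\tfrac12+\sum_{l=1}^L\big[\ell(x_l-\tau)-\ell(x_l)\big].$$
Since $b_a$ is binary, the likelihood of state $c$ is exactly proportional to
$$f(V-w_c)\,e^{\langle Y-\frac12\mathbf 1,\,b(c)\rangle}\ \propto\ \exp\big(JA(c)+\langle H,b(c)\rangle\big).\tag{2}$$
Here $J=J(V)$ and $H=h(V)+Y$, where $h$ comes from expanding $c\mapsto\ell(V-w_c)$ in the basis $1,A,b_1,\dots,b_p$.

Let $\pi_{J,H}$ be the probability vector proportional to (2), and set
$$m(J,H)=\mathbb E_{\pi_{J,H}}\,b,\qquad s(J,H)=\mathbb E_{\pi_{J,H}}\,A .$$
For every pixel of the block, each coordinate of $\bar\phi(\text{intensity})$ lies in $A^\perp$ as a function of $c$. So the block's part of $Z^{\rm fp}$ is an affine function of the posterior mean of $b(C)$.

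**Lemma 2 (Faint pixels supply Gaussian noise).** *Given $C$, the law of $Y_a$ is within $12\,\omega(\tau)/\sqrt{\mathcal I}$ of $\mathcal N(b_a(C),1)$ in total variation.*

We may therefore work in the *ideal model*, where $Y=b(C)+G$ with an independent standard Gaussian vector $G$. Its likelihood is also (2). Posterior quantities are thus the same functions of $(V,Y)$ in both models.

**Lemma 3 (Properties of a block).**

*(a) There is a smooth map $\Delta:[-\frac12,\frac12]\times\mathbb R\times\mathbb R^p\to\mathbb R^p$, with $\Delta(0,\cdot,\cdot)=0$, such that*
$$m(J+\operatorname{artanh}e,\ H)=m\big(J,\ H+\Delta(e,J,H)\big).$$
*The functions $\Delta$ and $s$, and each of their partial derivatives of any order, are bounded.*

*(b) In an ideal block with uniform $C$, we have $\bar\sigma:=\|\mathbb E[s\mid m]\|_2<\sigma:=\|s\|_2\le1$.*

Part (b) says that the reconstruction knows strictly less about the sign than the input does. Part (a) says that outside evidence about the sign acts on the reconstruction like a small shift of $G$. Gaussian noise can conceal such a shift.

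**Amplification.** Fix $\alpha$ with $\bar\sigma<\alpha<\sigma$. For a large integer $r$, put
$$t=\alpha^r,\qquad N=\lceil(\alpha^3\sigma)^{-r}\rceil+1,\qquad K=(\sigma/\alpha)^r.\tag{3}$$
Let $T$ be a uniform sign. Given $T$, the image consists of $N$ independent groups of $r$ blocks. The states in each group have law
$$P(c_1,\dots,c_r\mid T)=(2q)^{-r}\Big(1+tT\prod_{i=1}^rA(c_i)\Big).\tag{4}$$
Appendix C shows that, in the ideal model, the input predicts $T$ with error at most $e^{-K/2}$. It also shows that the two conditional laws of the reconstruction are within $e^{-\Omega(r)}$ in total variation.

## 4 Related Work

Lee et al. (2020) prove downstream guarantees for $\mathbb E[S|X]$ under approximate conditional independence of the views and a rank condition. Theorem 2 shows that redundancy cannot replace those hypotheses, even for additive noise. Lin and Mei (2025) derive guarantees from approximate sufficiency, which we show optimal reconstruction need not provide. Wang et al. (2022) study the loss of label information that the views do not share. In our example, almost all label information is shared.

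It is known that an objective may require less than sufficiency. Sevetlidis (2026) formalizes this through Bayes quotients, and Xie and Alanwar (2026) note that squared loss requires only the conditional mean. Balestriero and LeCun (2024) show that reconstruction with limited capacity favors features of little use for perception. Our result has no capacity limit, gives total loss, and identifies exactly the noise laws and heads for which that loss is possible.

The link between sufficiency and exponential families goes back to Darmois, Koopman and Pitman; see Ferguson (1962) for location families. Condition (1) belongs to this tradition. Those results concern exact sufficiency, whereas Theorem 2 shows that a mismatch can erase an almost perfectly predictable label. We know of no earlier statement of this dichotomy.

Several tools are borrowed. Taking parities and then repeating is the polarization method of Sahai and Vadhan (2003). Lemma 2 combines Stein's method with integration by parts, in the manner of Nourdin and Peccati (2012). Corollary 2 uses the shared-bits construction of Chen et al. (2021). The additional ingredient here is the use of faint pixels to conceal the effect of amplification on the exact posterior mean.

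## 5 Conclusion

Under regular additive noise, the guarantee of Tsai et al. extends to a factorized exponential-family decoder exactly when its head is matched to the noise. Our lower bound concerns constructed distributions and the representation $Z^{\rm fp}$. A larger optimal representation, such as $X$ itself, can keep the label, but the objective does not reward it for doing so. We leave open discrete noise and decoders outside the exponential-family form, including the $\ell_1$ loss.

## A Proofs for Theorem 1 and Proposition 1

Let $P_x$ be the law of $W$ given $X=x$. By Bayes' rule,
$$D_{\rm KL}(P_x\|P_{x'})+D_{\rm KL}(P_{x'}\|P_x)=\sum_i\int\big[\ell(x_i-w_i)-\ell(x_i'-w_i)\big]\,d(P_x-P_{x'})(w).\tag{5}$$

*Proof of Theorem 1.* We have $Z_i^{\rm fp}=\mathbb E[\bar\phi(W_i)\mid X]$. Suppose $x$ and $x'$ give the same $Z^{\rm fp}$. The three terms on the right of (1) then contribute zero to (5), and the errors contribute at most $4\eta n$.

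Let $X'$ be a conditionally independent copy of $X$ given $Z^{\rm fp}$. Data processing, convexity and exchangeability give
$$I(X;T)-I(Z^{\rm fp};T)\le I(X;W\mid Z^{\rm fp})\le\mathbb E\,D_{\rm KL}(P_X\|P_{X'})\le2\eta n.\qquad\square$$

*Proof of Proposition 1.* The characteristic function of $\xi$ is nonzero near the origin, and $W_i$ is bounded. So the conditional law of $S_i$ determines the conditional moments of $W_i$, and hence its conditional law. If these laws agree at $x$ and $x'$ for all $i$, then (5) vanishes. The preceding argument then gives zero loss. $\square$

## B Proofs for Lemmas 1, 2 and 3

*Proof of Lemma 1.* Since (1) fails, there is an $x$ for which $g(w)=\ell(x-w)-\ell(-w)$ is not an affine function of $\bar\phi(w)$ on $[0,1]$. Put $\Gamma=(\bar\phi,g)$, a continuous curve in $\mathbb R^{d+1}$.

The finite sums of differences $\Gamma(w)-\Gamma(w')$ form a subgroup $E$. It is path-connected, because each $w$ can be moved to its $w'$. A path-connected subgroup of Euclidean space is a linear subspace (Yamabe, 1950).

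If $(0,1)\notin E$, some linear functional vanishes on $E$ and equals one at $(0,1)$. This would make $g$ affine in $\bar\phi$. Therefore
$$(0,1)=\sum_{i=1}^q\big[\Gamma(w_i)-\Gamma(w_i')\big]$$
for suitable points. Adding a zero term if necessary, take $q\ge2$. Give the $w_i$ sign $+1$ and the $w_i'$ sign $-1$. Both required sums vanish, and $J(x)-J(0)=1/(2q)$. $\square$

*Proof of Lemma 2.* Since $f$ and $f'$ are integrable, $\mathbb E\,\ell'(\xi)=\int f'=0$. For $|h|\le\tau$, Fubini's theorem gives
$$\mathbb E\,\ell'(\xi+h)=\int\ell'(x)\big[f(x-h)-f(x)\big]dx=-\int_0^h\mathbb E\big[\ell'(\xi+u)\ell'(\xi)\big]du .$$
By Cauchy–Schwarz, this is within $|h|\,\omega(\tau)\sqrt{\mathcal I}$ of $-h\mathcal I$.

Define $\Lambda(v)=-\tau\sum_l\ell'(\xi_l+\tau v)$ and $\kappa=2\omega(\tau)/\sqrt{\mathcal I}$. Recall that $L\tau^2\mathcal I=1$. For $|v|\le1$, the variable $\Lambda(v)-\Lambda(0)-v$ has mean of absolute value at most $\kappa/2$ and standard deviation at most $\kappa/2$. Its $L^2$ norm is therefore at most $\kappa$.

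Write $B=b_a(C)\in\{0,1\}$ and $U=Y_a-B$. Then
$$U=\tfrac12-B+\int_{B-1}^{B}\Lambda(v)\,dv,\qquad U':=\tau\sum_l\frac{\partial U}{\partial\xi_l}=\Lambda(B)-\Lambda(B-1).$$
It follows that $\|U-\Lambda(0)\|_2\le\kappa$ and $\|U'-1\|_2\le2\kappa$.

Let $\psi:\mathbb R\to[0,1]$ be continuous. Stein's equation $g'(u)-ug(u)=\psi(u)-\mathbb E\psi(\mathcal N(0,1))$ has a $C^1$ solution with $|g|\le\sqrt{\pi/2}$ and $|g'|\le2$ (Nourdin and Peccati, 2012, Section 3.3). Integrating by parts in each $\xi_l$ gives $\mathbb E[g'(U)U']=\mathbb E[g(U)\Lambda(0)]$. Hence
$$\big|\mathbb E[g'(U)-Ug(U)]\big|\le4\kappa+\sqrt{\pi/2}\,\kappa\le6\kappa .$$
Taking the supremum over $\psi$ proves the lemma. $\square$

*Proof of Lemma 3.* (a) Since $1,A,b_1,\dots,b_p$ is a basis, $(J,H)\mapsto\pi_{J,H}$ is a diffeomorphism onto the open simplex. Its inverse has the form
$$J=\frac1{2q}\sum_cA(c)\log\pi(c),\qquad H=\frac1{2q}\sum_c v_c\log\pi(c),$$
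with fixed vectors $v_c\in\mathbb R^p$. The level sets of $m$ are the segments $\lambda\mapsto\pi+\lambda A$. Along such a segment,
$$\frac{ds}{d\lambda}=2q,\qquad\frac{dJ}{d\lambda}=\frac1{2q}\sum_c\frac1{\pi(c)},\qquad\frac{dH}{dJ}=\frac{\sum_cA(c)v_c/\pi(c)}{\sum_c1/\pi(c)}=:\beta(J,H).\tag{6}$$
Both $\beta$ and $s$ are averages of fixed values, with softmax weights whose logits are linear in $(J,H)$. So they are bounded, as is each of their derivatives.

The function $m$ is constant along solutions of $dH/dJ=\beta$. Follow the solution from $(J+\operatorname{artanh}e,H)$ until its first coordinate is $J$, and let $\Delta$ be the displacement of $H$. The elapsed time is bounded. Grönwall's inequality, applied to the differentiated equations, therefore bounds each derivative of $\Delta$.

(b) For fixed $J$, the family $\pi_{J,\cdot}$ is a minimal exponential family on a finite set. Its mean map is a diffeomorphism from $\mathbb R^p$ onto the interior $\Omega$ of the convex hull of $b(\mathcal C)$ (Wainwright and Jordan, 2008, Chapter 3). Thus, given any value of $V$, the variable $m$ has a positive density on the same set $\Omega$.

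By (6), $s$ is strictly increasing in $J$ on each level set of $m$. If $s$ were almost surely a function of $m$, Fubini's theorem would force $J(V)$ to be almost surely constant. This is impossible, because $J$ is continuous and nonconstant and $V$ has a positive density. Conditioning on $m$ therefore strictly reduces the norm of $s$. $\square$

## C Proof for Theorem 2

Use the distribution (3)–(4), and put $D=Nrp$. Implicit constants depend only on $f$, $\phi$ and the fixed choices in Section 3. Both $D$ and $K$ are $e^{\Theta(r)}$, and $t=e^{-\Theta(r)}$. We take $r$ large throughout. Steps 2–4 concern the ideal model.

**Step 1: the exact optimum.** Index groups by $j$ and the blocks in a group by $i$. Put
$$s_{ji}=s(J_{ji},H_{ji}),\qquad F_j=\prod_is_{ji},\qquad F_{j,-i}=\prod_{i'\ne i}s_{ji'}.$$
Let $P_0$ be the law of a group with independent uniform states. Given $T$, the observations of group $j$ have density $1+tTF_j$ relative to $P_0$. The posterior mean of $T$ given all the other groups is therefore
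$$\theta_j=\tanh U_j,\qquad U_j=\sum_{j'\ne j}\operatorname{artanh}(tF_{j'}).$$
Summing out $T$ and the other states shows that the posterior of $C_{ji}$ is proportional to $\pi_{J_{ji},H_{ji}}(c)\,\big(1+t\theta_jF_{j,-i}A(c)\big)$. Since $1+eA\propto\exp(A\operatorname{artanh}e)$, Lemma 3(a) gives
$$\mu_{ji}:=\mathbb E[b(C_{ji})\mid X]=m\big(J_{ji},\ H_{ji}+\Delta(t\theta_jF_{j,-i},J_{ji},H_{ji})\big).\tag{7}$$
The representation $Z^{\rm fp}$ is a function of $\mu=(\mu_{ji})$. Let $\bar\mu$ denote (7) with every $\theta_j$ replaced by $T$.

**Step 2: the input determines the label.** For either value of $T$,
$$\mathbb E\big[e^{-T\operatorname{artanh}(tF_j)}\mid T\big]=\mathbb E_0\sqrt{1-t^2F_j^2}\le1-\tfrac12t^2\sigma^{2r}.$$
We have $(N-1)t^2\sigma^{2r}\ge K$, and $1-\tanh u\le e^{-u}$ for all real $u$. Conditional independence of the groups gives
$$\mathbb E\big[\,|\theta_j-T|\mid T\big]\le\mathbb E[e^{-TU_j}\mid T]\le e^{-K/2}.\tag{8}$$
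So the sign of $\theta_1$ predicts $T$ with error at most $e^{-K/2}$. Also, the event
$$\mathcal E=\big\{\max_j|\theta_j-T|\le e^{-K/4}\big\}$$
has probability at least $1-Ne^{-K/4}$ given $T$.

**Step 3: $\bar\mu$ hides the label.** Fix $T$, consider one group, and drop the index $j$. Write
$$\mathbf m(C,V,G)=\big(m(J_i,H_i)\big)_{i\le r},\qquad H_i=h(V_i)+b(C_i)+G_i,$$
and let $\nu$ be the law of $\mathbf m$ under $P_0$. For fixed $(C,V)$ and $|u|\le t$, define a map on $\mathbb R^{pr}$ by
$$\Psi_u(G)_i=G_i+\Delta(uF_{-i},J_i,H_i).$$
The group's part of $\bar\mu$ is $\mathbf m(C,V,\Psi_{tT}(G))$.

By Lemma 3(a), the partial derivatives of $\Psi_u(G)-G$ in $(u,G)$ of order at most three have entries $O(1)$. This bound is uniform in $r$, because each derivative of $F_{-i}$ affects at most three factors and the others are bounded by one. Since $\Psi_0$ is the identity, $\|\nabla\Psi_u-{\rm Id}\|=O(rt)\le\frac12$. So $\Psi_u$ is a diffeomorphism with a 2-Lipschitz inverse.

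Let $g_u=\Psi_u^{-1}(G)$. The image of the standard Gaussian law under $\Psi_u$ has relative density
$$\lambda_u(G)=\frac{\exp\big(\frac12|G|^2-\frac12|g_u|^2\big)}{\det\nabla\Psi_u(g_u)} .$$
Implicit differentiation bounds the first two $u$-derivatives of $g_u$ by $r^{O(1)}$, and those of $\log\lambda_u$ by $r^{O(1)}(1+|G|)$. Taylor's theorem then gives
$$|\lambda_u-1-u\dot\lambda_0|\le t^2r^{O(1)}(1+|G|)^2\exp\big(tr^{O(1)}(1+|G|)\big).$$
The right side has $L^2$ norm $r^{O(1)}t^2$, because $t$ is exponentially small in $r$.

Since $F_{-i}$ does not depend on $G_i$, we have
$$\dot\lambda_0=\sum_i\zeta_iF_{-i},\qquad\zeta_i=\langle G_i,\partial_e\Delta(0,J_i,H_i)\rangle-\operatorname{div}_H\partial_e\Delta(0,J_i,H_i).$$
Each $\zeta_i$ depends only on block $i$ and has $L^2$ norm $O(1)$.

Put $\chi=\prod_iA(C_i)$. Given $T$, the triple $(C,V,\Psi_{tT}(G))$ has $P_0$-density
$$(1+tT\chi)\lambda_{tT}=1+tT\Big(\chi+\sum_i\zeta_iF_{-i}\Big)+\mathcal R,\qquad\|\mathcal R\|_2\le r^{O(1)}t^2.\tag{9}$$
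The $\nu$-density of the group's part of $\bar\mu$ is the conditional expectation of (9) given $\mathbf m$. Under $P_0$ the blocks are independent, and in each block $\mathbb E_0[A\mid m]=\mathbb E_0[s\mid m]$. Therefore
$$\|\mathbb E_0[\chi\mid\mathbf m]\|_2=\bar\sigma^r\le t,\qquad\|\mathbb E_0[\zeta_iF_{-i}\mid\mathbf m]\|_2=O(\bar\sigma^{r-1})=O(t).$$
So the density is within $r^{O(1)}t^2$ of one in $L^2(\nu)$. The chi-squared divergence from $\nu$, and hence the KL divergence, is at most $r^{O(1)}t^4$.

Given $T$, the groups of $\bar\mu$ are independent, and $Nt^4=O(1/K)$. Additivity of KL divergence and Pinsker's inequality give
$${\rm TV}\big(P_{\bar\mu|T},\nu^{\otimes N}\big)\le r^{O(1)}K^{-1/2}.\tag{10}$$

**Step 4: $\mu$ and $\bar\mu$ have almost the same law.** Fix $T$, all states and all noisy loud pixels. Now let $G\in\mathbb R^D$ collect all the Gaussian variables, and let $\gamma$ be its density. Applying $\mathbf m$ to every group, write
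$$\mu=\mathbf m(C,V,\Psi(G)),\qquad\bar\mu=\mathbf m(C,V,\bar\Psi(G)).$$
Here $\Psi$ adds the shifts in (7), and $\bar\Psi$ applies $\Psi_{tT}$ to each group.

We claim that $\Psi$ is injective. As a function of $(H_{ji})$, the vector $\mu$ is the gradient of the log-partition function of the full posterior. The Hessian is the covariance of $(b(C_{ji}))$. It is positive definite, because the posterior has full support and $1,b_1,\dots,b_p$ are linearly independent. So $G\mapsto\mu$ is injective, which proves the claim. Hence $\Theta=\bar\Psi^{-1}\circ\Psi$ is smooth and injective.

On $\mathcal E$, both $\theta_j-T$ and the entries of $\nabla\theta_j=(1-\theta_j^2)\nabla U_j$ are $O(e^{-K/4})$. By Lemma 3(a), on this event,
$$|\Psi-\bar\Psi|+\|\nabla\Psi-\nabla\bar\Psi\|\le D^{O(1)}e^{-K/4}.$$
The map $\bar\Psi^{-1}$ is 2-Lipschitz, and $\nabla\bar\Psi$ is $D^{O(1)}$-Lipschitz. Since $\nabla\Theta(G)=\nabla\bar\Psi(\Theta G)^{-1}\nabla\Psi(G)$, it follows that on $\mathcal E$,
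$$|\Theta G-G|+\|\nabla\Theta(G)-{\rm Id}\|\le D^{O(1)}e^{-K/4}.$$
On $\mathcal E'=\mathcal E\cap\{|G|\le D\}$ we thus have
$$\gamma(\Theta G)\,|\det\nabla\Theta(G)|\ge\big(1-D^{O(1)}e^{-K/4}\big)\gamma(G).$$
For any Borel set $B$, injectivity and a change of variables give
$$P(G\in B)\ge\int_{\mathcal E'\cap\Theta^{-1}B}\gamma(\Theta G)\,|\det\nabla\Theta|\,dG\ge P(\Theta G\in B)-P(\mathcal E'^c)-D^{O(1)}e^{-K/4}.$$
This bounds the total variation distance between $G$ and $\Theta G$. The same function maps these two variables to $\bar\mu$ and $\mu$. Averaging over $(C,V)$, and using Step 2 and $P(|G|>D)\le1/D$, we obtain
$${\rm TV}\big(P_{\mu|T},P_{\bar\mu|T}\big)\le D^{-1}+D^{O(1)}e^{-K/4}=e^{-\Omega(r)}.\tag{11}$$

**Step 5: returning to the actual noise.** By Lemma 2, the laws of all the $(V,Y)$ given $T$ in the actual and ideal models differ by at most $12D\omega(\tau)/\sqrt{\mathcal I}$ in total variation. Choose $L$ so that this is at most $e^{-r}$ and $\tau\le1$. The functions $\mu$ and $\theta_1$ are the same in both models. So (8), (10) and (11) give, in the actual model,
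$$P_e(X)\le e^{-\Omega(r)},\qquad{\rm TV}\big(P_{Z^{\rm fp}|T=1},P_{Z^{\rm fp}|T=-1}\big)\le e^{-\Omega(r)}.$$
Fano's inequality gives $H(T|X)=H(T|S)\le e^{-\Omega(r)}$. For a uniform binary label, $I(Z^{\rm fp};T)$ is at most $\log2$ times the displayed distance.

If $\omega(\tau)=O(\tau^c)$, then $L=e^{O(r)}$ suffices, so $n=Nr(1+pL)=e^{O(r)}$.

Finally, for $k$ classes, concatenate $\log_2k$ independent copies of the construction. The optimal representations concatenate, the information quantities add, and the errors obey a union bound. A choice of $r=O(\log(2\log_2k/\epsilon))$ completes the proof. $\square$

## D Proofs for Corollaries 1 and 2

*Proof of Corollary 1.*

1. Here $\bar\phi(w)=w+\mathbb E\xi$, and Gaussian noise satisfies (1). Conversely, (1) makes each difference $\ell(\cdot+h)-\ell$ affine on every unit interval, and hence on $\mathbb R$. The distribution $\ell''$ is then translation invariant, so $\ell$ is quadratic.

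2. Under (1), the functions $\ell(x-\cdot)$ span a space of dimension at most $d+2$ on $[0,1]$. For Laplace noise, translates with distinct kinks in $(0,1)$ are linearly independent. For logistic and Student noise, $\ell'$ is meromorphic with a nonempty set of poles on one vertical line. Distinct real translates have disjoint poles, so they are linearly independent by analytic continuation.

3. As $x$ varies, the functions $(x-w)^{2j}-w^{2j}$ span the polynomials in $w$ of degree at most $2j-1$. So a matched head has $d\ge2j-1$. For $\phi(s)=(s,\dots,s^{2j-1})$, the functions $1,\bar\phi$ span exactly this space, and the head is matched.

4. For bounded $\phi$ and Gaussian noise, $\bar\phi$ is bounded and analytic on $\mathbb R$. Matching would express $w$ as an affine function of $\bar\phi(w)$ on $[0,1]$, and hence on $\mathbb R$. This contradicts boundedness. $\square$

*Proof of Corollary 2.* Take the binary example of Theorem 2 with $\phi(s)=s$. Append many copies of the one-hot code of an independent uniform index. This changes neither $H(T|X)$ nor $I(Z^{\rm fp};T)$. The new coordinates of $Z^{\rm fp}$ determine the posterior of the index. So the index can be decoded from either view's representation, with error tending to zero as the number of copies grows.

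Let $B$ be the batch size, so that $L_{CL}\le\log B$ for every encoder. Let the projection map output $\sqrt\lambda$ times the one-hot code of the decoded index. If the indices in a batch are distinct and all are decoded correctly, the contrastive value is
$$\log B-\log\big(1+(B-1)e^{-\lambda}\big).$$
Otherwise it is at least $-\lambda$. Choose $\lambda$, then the number of indices, and then the number of copies sufficiently large. This gives $L_{CL}\ge\log B-\epsilon$.

Finally, use the encoder $\sqrt{\epsilon/n}\,Z^{\rm fp}$, where $n$ is the final dimension, and undo the scaling in the reconstruction and projection maps. Each coordinate of $Z^{\rm fp}$ lies in an interval of length one, so $-\epsilon\le L_{IP}\le0$. The reconstruction is still exactly optimal. $\square$
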